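# A short proof of the structure of the solution set for the single facility location problem with average distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto and Rodríguez-Chía described all the minimizers of a monotone norm of finitely many average distances in a separable Banach space. We give a short proof of their theorem which needs neither subdifferential calculus nor measurable subgradients. One Hahn–Banach extension produces the multipliers, and one identity gives the solution set. The proof is valid for any finite family of nonnegative continuous convex functions on a normed space. Together with the scalar Radon–Nikodym theorem, the same two steps give their description by normal cones for a single, everywhere finite average distance in a separable Banach space. We prove this second result with two corrections, concerning a null set and the meaning of the dual integral, and show that both are necessary.

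**Mathematics Subject Classification** 90B85 · 90C46 · 46A22

## 1 Introduction

In a single facility location problem one looks for a point that minimizes a function of its distances to the demand. When the demand is distributed according to a measure, these become average distances. There are often many optimal locations, and it is then natural to ask for a description of all of them.

For finitely many demand points, Durier and Michelot [4] showed that the solution set of the Fermat–Weber problem is an intersection of translated normal cones. Durier [3] treated monotone norms of distances, and Nickel et al. [8] treated infimal distances to sets. Related descriptions for points and for convex sets were recently given by Cuong [2] and by Hieu and Cuong [5], who obtain the multipliers from subdifferential chain rules.

Average distances were studied by Puerto and Rodríguez-Chía [9]. Their main theorem [9, Theorem 5.1] concerns the extended model, whose objective is a monotone norm of several average distances. Its companion [9, Theorem 4.1] concerns the basic model, with one average distance. The proofs rest on two results of Ioffe and Levin [6]: the formula for the subdifferential of an integral, used in both, and the formula for the subdifferential of a composition, used in the main theorem.

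We dispense with both formulas. We let each part of the demand move its own copy of the facility away from an optimal point. The change in cost is a convex function, and it is nonnegative when all the copies move together. The Hahn–Banach theorem then gives a linear minorant, whose coefficients are the multipliers. This proves the main theorem of [9] as stated there, and shows that it depends only on the nonnegativity, convexity and continuity of the average distances. The companion theorem is not correct as printed: its converse part requires discarding a null set, and its dual integral must in general be read in the weak* sense. We prove it in this corrected form. As in [9], the average distances are finite everywhere.

The ingredients have precedents. Simons [10] derives multiplier rules directly from a version of the Hahn–Banach theorem. Extending a functional from constants to vector-valued functions, and then representing it by a density, is the idea behind Strassen's theorem [11, Theorem 1]. Section 4 borrows this idea, applying it to increments of the cost so that no directional derivatives are needed. Recovering all solutions from the multipliers of one is also standard; see [4,7,9] and, closest to our presentation, [5, Theorem 3.6]. Our contribution is the shorter route to the theorems of [9], together with the two corrections.

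Section 2 collects the tools. Section 3 states the basic model and Sect. 4 describes its solution set. Section 5 proves the main theorem, independently of Sect. 4. Section 6 compares the proofs with the earlier ones. Theorems 4.1 and 5.1 carry the same numbers as in [9].

## 2 Basic tools and definitions

Let $X$ be a real normed space with dual $X^*$, and let $f:X\to\mathbb R$ be continuous and convex. We use the following notation.

1. The subdifferential $\partial f(x)$ is the set of $p\in X^*$ such that $\langle p,h\rangle\le f(x+h)-f(x)$ for all $h\in X$. Thus $p\in\partial f(x)$ means that $x$ minimizes $f-p$.
2. The conjugate of $f$ is $f^*(p)=\sup_x\{\langle p,x\rangle-f(x)\}$. Its subdifferential $\partial f^*(p)$, taken in $X$, is the set of $x$ such that $p$ maximizes $\langle\cdot,x\rangle-f^*$.
3. The dual ball of a continuous norm $\gamma$ is $B^o=\{p\in X^*: p\le\gamma\}$. For $p\in B^o$, the normal cone $N_{B^o}(p)$ is the set of $z\in X$ such that $p$ maximizes $\langle\cdot,z\rangle$ on $B^o$.

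Our main tool is the algebraic Hahn–Banach theorem with a convex majorant, applied to the zero functional on a subspace.

**Theorem 2.1** (See [1, Theorem 5.53]) *Let $E$ be a real vector space and let $J:E\to\mathbb R$ be convex. If $J\ge0$ on a linear subspace $Y$, then there is a linear functional $L\le J$ on $E$ that vanishes on $Y$.*

The next lemma is well known. Its last two parts serve to translate the notation of [9].

**Lemma 2.1** *Let $f$ and $\gamma$ be as above.*

1. *Every linear functional majorized by $f(x+\cdot)-f(x)$ is continuous, and $\partial f(x)\neq\emptyset$.*
2. *$x\in\partial f^*(p)$ if and only if $p\in\partial f(x)$.*
3. *$p\in\partial\gamma(z)$ if and only if $p\in B^o$ and $z\in N_{B^o}(p)$.*

*Proof* (1) Such a functional is bounded above near $0$, so it is continuous. One exists by Theorem 2.1 with $Y=\{0\}$.

(2) The function $\langle\cdot,x\rangle-f^*$ is at most $f(x)$, with equality exactly on the nonempty set $\partial f(x)$.

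(3) If $p\in\partial\gamma(z)$, then $\langle p,h\rangle\le\gamma(z+h)-\gamma(z)\le\gamma(h)$ for all $h$. Hence $p\in B^o$, and $h=-z$ gives $\langle p,z\rangle=\gamma(z)$. Conversely, these two conditions imply $p\in\partial\gamma(z)$. Thus $\langle\cdot,z\rangle\le\gamma(z)$ on $B^o$, with equality exactly on the nonempty set $\partial\gamma(z)$. □

## 3 The basic model

In this section and the next, $X$ is a real separable Banach space, $\mu$ is a positive $\sigma$-finite Borel measure on $X$, and $T$ is a Borel set with $\mu(T)>0$. Each $t\in T$ has a continuous norm $\gamma_t$, with dual ball $B_t^o$ and normal cones $N_t(\cdot)$. Put $\varphi_t(x)=\gamma_t(x-t)$. The problem is

$$\inf_{x\in X}\ \phi(x):=\int_T\varphi_t(x)\,\mu(dt),$$

and $M_\phi(T)$ denotes its set of optimal solutions. We assume that

$$t\mapsto\varphi_t(x)\ \text{ is $\mu$-integrable on $T$ for every }x\in X.\tag{H}$$

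This property is asserted in [9, Theorem 2.2] and used throughout that paper. We list it as a hypothesis because it is not automatic, as the Cauchy distribution on $\mathbb R$ shows.

**Proposition 3.1** *Under* (H), *the function $\phi$ is nonnegative, convex and continuous.*

*Proof* Only continuity needs an argument. The sets $\{\phi\le n\}$ are closed by Fatou's lemma and cover $X$, so one of them has an interior point by Baire's theorem. A finite convex function that is bounded above on a nonempty open set is continuous [1, Theorem 5.43]. □

## 4 Optimality conditions

We call $T'\subseteq T$ *full* if it is Borel and $\mu(T\setminus T')=0$. For $q:T\to X^*$, the equation $\int_Tq\,d\mu=0$ is meant in the weak* sense: for every $h\in X$, the function $\langle q(\cdot),h\rangle$ is integrable and has integral zero. In $\mathbb R^n$ this is the usual meaning.

**Definition 4.1** (See [4,9]) Let $T'$ be full and let $q:T\to X^*$ satisfy $q(t)\in B_t^o$ for $t\in T'$. Put

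$$\mathcal C_q(T'):=\bigcap_{t\in T'}\bigl(t+N_t(q(t))\bigr).$$

An *elementary convex set* is a nonempty set of this form.

By Lemma 2.1(3), the cone $t+N_t(q(t))$ is the set of minimizers of $\varphi_t-q(t)$.

**Theorem 4.1** *In the setting of Sect. 3, assume* (H).

1. *If $M_\phi(T)\ne\emptyset$, then $M_\phi(T)$ is an elementary convex set $\mathcal C_q(T')$ with $\int_Tq\,d\mu=0$.*
2. *If $\mathcal C_q(T')$ is an elementary convex set with $\int_Tq\,d\mu=0$, then $\mathcal C_q(T')\subseteq M_\phi(T)=\mathcal C_q(T'')$ for some full set $T''\subseteq T'$.*

*Proof* We begin with (2). Take $x_0\in\mathcal C_q(T')$. For $t\in T'$, the function

$$r_t(x):=\varphi_t(x)-\varphi_t(x_0)-\langle q(t),x-x_0\rangle$$

is continuous and nonnegative, and its zero set is $t+N_t(q(t))$. Moreover,

$$\phi(x)-\phi(x_0)=\int_{T'}r_t(x)\,\mu(dt).$$

Hence $x_0$ is optimal, and $x$ is optimal if and only if $r_t(x)=0$ for almost every $t$. In particular, $\mathcal C_q(T'')\subseteq M_\phi(T)$ for every full $T''\subseteq T'$. Now take a countable dense subset $Z$ of $M_\phi(T)$, and a full $T''\subseteq T'$ such that $r_t$ vanishes on $Z$ for all $t\in T''$. By continuity these $r_t$ vanish on $M_\phi(T)$, so $M_\phi(T)\subseteq\mathcal C_q(T'')$.

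To prove (1), let $x_0$ be optimal and put $\psi_t(h)=\varphi_t(x_0+h)-\varphi_t(x_0)$, so that $\psi_t\le\gamma_t$. On the space of Borel maps $u:T\to X$ with finitely many values, define

$$J(u):=\int_T\psi_t(u(t))\,\mu(dt).$$

This function is finite and convex, and it is nonnegative on the constant maps. Theorem 2.1 gives a linear $L\le J$ that vanishes on the constant maps. For $h\in X$ and Borel $A\subseteq T$,

$$-\int_A\psi_t(-h)\,\mu(dt)\le L(1_Ah)\le\int_A\psi_t(h)\,\mu(dt).$$

These bounds show that the finitely additive function $A\mapsto L(1_Ah)$ is a finite signed measure, absolutely continuous with respect to $\mu$. Let $g_h$ be its Radon–Nikodym density. Then $\int_Tg_h\,d\mu=0$ and, for any $h,k\in X$,

$$g_{h+k}(t)=g_h(t)+g_k(t),\qquad g_h(t)\le\psi_t(h)\qquad\text{for almost every }t.\tag{1}$$

Choose a countable dense additive subgroup $G$ of $X$, and a full set $T'$ on which both relations in (1) hold for all $h,k\in G$. For $t\in T'$, the map $h\mapsto g_h(t)$ is additive on $G$ and satisfies $|g_h(t)|\le\gamma_t(h)$. It therefore extends to a continuous additive, hence linear, functional $q(t)$ on $X$. By continuity $q(t)\le\psi_t$, that is, $q(t)\in\partial\gamma_t(x_0-t)$. Set $q=0$ outside $T'$. By Lemma 2.1(3), $q(t)\in B_t^o$ and $x_0\in\mathcal C_q(T')$.

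For each $h\in X$, the function $\langle q(t),h\rangle$ is a pointwise limit of measurable functions of $t$. On $T'$ it lies between $-\psi_t(-h)$ and $\psi_t(h)$, so it is integrable. Its integral is linear in $h$ and at most $\phi(x_0+h)-\phi(x_0)$, hence continuous in $h$ by Proposition 3.1 and Lemma 2.1(1). This integral vanishes on $G$, and so on $X$. Thus $\int_Tq\,d\mu=0$, and part (2) completes the proof. □

*Remark 4.1* Suppose that $X^*$ is separable and that $\gamma_t\le c(t)\|\cdot\|$ with $c$ integrable. Then $q$ is Bochner integrable. Indeed, for each $p\in X^*$ the function $\|q(\cdot)-p\|$ is a countable supremum of measurable functions. Hence $q$ is strongly measurable, and $\|q(t)\|\le c(t)$.

The statement in [9] has $T''=T'$ in part (2) and writes $q\in L^1(X,X^*)$. The following examples show that in general one can require neither $T''=T'$, nor strong measurability of $q$, nor integrability of $\|q\|$.

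*Example 4.1* (i) Let $X=\mathbb R$ and $\gamma_t=|\cdot|$, with Lebesgue measure on $T=[-2,-1]\cup[1,2]$. Then $M_\phi(T)=[-1,1]$. Take $q=1$ on $[-2,-1]$, $q(1)=0$, and $q=-1$ on $(1,2]$. We have $\int_Tq\,d\mu=0$, but $\mathcal C_q(T)=\{1\}$.

(ii) Let $X=\ell_1$ and $\gamma_t=\|\cdot\|_1$. Let $T$ consist of the points $t=(\varepsilon_k2^{-k})_{k\ge1}$ with $\varepsilon_k=\pm1$, and let $\mu$ make the signs independent and fair. Since $\phi$ is convex and even, $0$ is optimal. If $0\in\mathcal C_q(T')$, then $q(t)=(-\varepsilon_k)_{k\ge1}$ for $t\in T'$. These values are at mutual distance $2$ in $\ell_\infty$, and every full set is uncountable. So $q$ is not essentially separably valued, and hence not strongly measurable.

(iii) Let $X=\ell_2$, with counting measure on $T=\{\pm2^{-n}e_n:n\ge1\}$. For $t=\pm2^{-n}e_n$ put $\gamma_t(h)=|h_n|/n+2^{-n}\|h\|_2$. Then (H) holds by the Cauchy–Schwarz inequality, and $0$ is again optimal by symmetry. If $0\in\mathcal C_q(T)$, then $\langle q(t),-t\rangle=\gamma_t(t)\ge\|t\|_2/n$. Thus $\|q(t)\|\ge1/n$, and $\|q\|$ is not integrable.

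## 5 The extended model

Let $\Phi$ be a monotone norm on $\mathbb R^M$, so that $\Phi(u)\le\Phi(v)$ whenever $|u_i|\le|v_i|$ for all $i$, and let $\Phi^o$ be its dual norm. Let $\Upsilon=\{\mu_1,\dots,\mu_M\}$ be measures as in Sect. 3, each satisfying (H), and put $\bar d_i(x)=\int_T\varphi_t(x)\,\mu_i(dt)$. The problem is

$$\inf_{x\in X}\ F(x):=\Phi\bigl(\bar d_1(x),\dots,\bar d_M(x)\bigr),$$

and $M_\Phi(\Upsilon)$ denotes its set of optimal solutions.

By Proposition 3.1, the functions $\bar d_i$ are nonnegative, convex and continuous. The proof of the main theorem uses nothing else about them, so we keep the same notation for arbitrary functions with these properties.

**Definition 5.1** (See [9]) For $I\subseteq\{1,\dots,M\}$, $p\in(X^*)^M$ and $\delta\in\mathbb R^M_+$, put

$$\overline C_I(p):=\bigcap_{i\in I}\partial\bar d_i^{\,*}(p_i),\qquad \overline D_I(\delta):=\Bigl\{x:\sum_{i\in I}\delta_i\bar d_i(x)=F(x)\Bigr\}.$$

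By Lemma 2.1(2), $\overline C_I(p)$ is the set of common minimizers of the functions $\bar d_i-p_i$, $i\in I$.

**Definition 5.2** (See [9]) The triplet $(I,\delta,p)$ is *optimizing* if

1. $\delta\ge0$, $\Phi^o(\delta)=1$ and $I=\{i:\delta_i>0\}$, so that $I\neq\emptyset$;
2. there is an $x\in X$ with $p_i\in\partial\bar d_i(x)$ for $i=1,\dots,M$;
3. $\sum_{i=1}^M\delta_ip_i=0$.

**Theorem 5.1** *Let $\Phi$ be a monotone norm. Let $\bar d_1,\dots,\bar d_M$ be the average distances above or, more generally, any continuous convex functions from a real normed space $X$ to $[0,\infty)$.*

1. *If $M_\Phi(\Upsilon)\neq\emptyset$, then $M_\Phi(\Upsilon)=\overline C_I(p)\cap\overline D_I(\delta)$ for some optimizing triplet $(I,\delta,p)$.*
2. *The same equality holds for every optimizing triplet with $\overline C_I(p)\cap\overline D_I(\delta)\ne\emptyset$.*

*Proof* Again we begin with (2). Take $x_0\in\overline C_I(p)\cap\overline D_I(\delta)$. The functions

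$$r_i(x):=\bar d_i(x)-\bar d_i(x_0)-\langle p_i,x-x_0\rangle,\qquad i\in I,$$

are nonnegative, and their common zero set is $\overline C_I(p)$. Since $\sum_i\delta_ip_i=0$ and $x_0\in\overline D_I(\delta)$,

$$F(x)-F(x_0)=\Bigl(F(x)-\sum_{i\in I}\delta_i\bar d_i(x)\Bigr)+\sum_{i\in I}\delta_ir_i(x).\tag{2}$$

The term in parentheses is nonnegative because $\Phi^o(\delta)=1$, and its zero set is $\overline D_I(\delta)$. Hence $F(x)\ge F(x_0)$, with equality exactly on $\overline C_I(p)\cap\overline D_I(\delta)$.

To prove (1), let $x_0$ be optimal and put $a=(\bar d_i(x_0))_{i=1}^M$. By part (2), it suffices to find an optimizing triplet with $x_0\in\overline C_I(p)\cap\overline D_I(\delta)$. If $a=0$, then $x_0$ minimizes every $\bar d_i$, and we take $p=0$ and any $\delta\ge0$ with $\Phi^o(\delta)=1$.

Suppose that $a\ne0$. Write $y^+$ for the coordinatewise positive part of $y$, and define on $X^M\times\mathbb R^M$

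$$J(h,s):=\Phi\Bigl(\bigl(\bar d_1(x_0+h_1)+s_1\bigr)^+,\dots,\bigl(\bar d_M(x_0+h_M)+s_M\bigr)^+\Bigr)-\Phi(a).$$

The arguments of $\Phi$ are nonnegative convex functions, and $\Phi$ is convex and nondecreasing on $\mathbb R_+^M$, so $J$ is convex. Since $x_0$ is optimal, $J\ge0$ on the subspace $\{h_1=\dots=h_M,\ s=0\}$. Theorem 2.1 gives linear functionals $l_1,\dots,l_M$ on $X$ and a vector $\delta\in\mathbb R^M$ such that

$$\sum_{i=1}^Ml_i=0,\qquad\sum_{i=1}^Ml_i(h_i)+\langle\delta,s\rangle\le J(h,s)\quad\text{for all }(h,s).\tag{3}$$

We make two substitutions in (3). First, $h=0$ and $s=y-a$ give

$$\langle\delta,y\rangle-\Phi(y^+)\le\langle\delta,a\rangle-\Phi(a)\qquad\text{for all }y\in\mathbb R^M.$$

The left side is positively homogeneous in $y$ and bounded above, so it is nonpositive. Taking $y=0$ shows that the right side is nonnegative. Therefore

$$\langle\delta,y\rangle\le\Phi(y^+)\le\Phi(y)\quad\text{for all }y,\qquad\langle\delta,a\rangle=\Phi(a).$$

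Taking $y\le0$ gives $\delta\ge0$, and $a\ne0$ gives $\Phi^o(\delta)=1$. With $I=\{i:\delta_i>0\}$, the last equality says that $x_0\in\overline D_I(\delta)$.

Second, fix $i$ and $z\in X$. Take $h_i=z$ and $s_i=a_i-\bar d_i(x_0+z)$, with all other coordinates zero. Then $J(h,s)=0$, and so

$$l_i(z)\le\delta_i\bigl(\bar d_i(x_0+z)-\bar d_i(x_0)\bigr).$$

For $i\in I$, Lemma 2.1(1) gives $p_i:=l_i/\delta_i\in\partial\bar d_i(x_0)$. For $i\notin I$, the linear functional $l_i$ is nonpositive, hence zero, and we choose any $p_i\in\partial\bar d_i(x_0)$. Then $\sum_i\delta_ip_i=\sum_il_i=0$. Thus $(I,\delta,p)$ is optimizing and $x_0\in\overline C_I(p)$. □

Combining the two theorems brings normal cones into the extended model. For finitely many demand points, the corresponding role of the Fermat–Weber problem was emphasized by Durier [3].

**Corollary 5.1** *Let the $\bar d_i$ be average distances in a separable Banach space, with each $\mu_i$ as in Sect. 3 and satisfying* (H). *For every optimizing triplet, $\overline C_I(p)$ is the solution set of the basic model with $\mu=\sum_{i\in I}\delta_i\mu_i$. In particular, it is an elementary convex set for this measure.*

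*Proof* By Definition 5.2 there is an $x_0\in\overline C_I(p)$. With $r_i$ as above, the objective $\phi=\sum_{i\in I}\delta_i\bar d_i$ satisfies $\phi-\phi(x_0)=\sum_{i\in I}\delta_ir_i$. Hence $M_\phi(T)=\overline C_I(p)$, and Theorem 4.1 applies. □

## 6 Concluding remarks

The proof of Theorem 5.1 in [9] computes the whole subdifferential of $F$ by a chain rule, represents each $p_i$ as the integral of a measurable family of subgradients, and compares integrands almost everywhere. The proof of the analogous result for distances to convex sets in [5] also computes the whole subdifferential, using a chain rule for Lipschitz functions and weak* compactness. Here the two substitutions in (3) replace the chain rule, and identity (2) replaces the integral representation. The argument also covers optimal points at which some or all of the $\bar d_i$ vanish.

Apart from the continuity of the average distances, measure theory is needed only to attach a cone to each demand point, as in Theorem 4.1 and Corollary 5.1. For that purpose, scalar densities and a countable dense subgroup suffice.

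## References

1. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis: A Hitchhiker's Guide, 3rd edn. Springer, Berlin (2006)
2. Cuong, N.D.: Dual characterizations of norm minimization problems. arXiv:2601.08153 (2026)
3. Durier, R.: The general one center location problem. Math. Oper. Res. **20**, 400–414 (1995)
4. Durier, R., Michelot, C.: Geometrical properties of the Fermat-Weber problem. Eur. J. Oper. Res. **20**, 332–343 (1985)
5. Hieu, D.H., Cuong, N.D.: Norm minimisation problems involving distances to convex sets. arXiv:2607.17276 (2026)
6. Ioffe, A.D., Levin, V.L.: Subdifferentials of convex functions. Trans. Mosc. Math. Soc. **26**, 1–72 (1972)
7. Mangasarian, O.L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. **7**, 21–26 (1988)
8. Nickel, S., Puerto, J., Rodríguez-Chía, A.M.: An approach to location models involving sets as existing facilities. Math. Oper. Res. **28**, 693–715 (2003)
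9. Puerto, J., Rodríguez-Chía, A.M.: On the structure of the solution set for the single facility location problem with average distances. Math. Program. **128**, 373–401 (2011)
10. Simons, S.: The Hahn–Banach–Lagrange theorem. Optimization **56**, 149–169 (2007)
11. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Stat. **36**, 423–439 (1965)
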